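# Short Proofs of the Attack and Defense Guarantees for Continuous Data Summarization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lian et al. (arXiv:2606.11804) state an $m(1-1/e)$ approximation guarantee for attacking and defending $m$-weakly monotone DR-submodular models. We derive it from one inequality about tangent planes, with no analysis of clipped gradients and no differentiation of a value function. Their greedy and multi-target attack theorems follow in full, with the same algorithms, hypotheses and rates. Their defense theorem is false as printed, as we show with objectives that are linear in the decision variable. One short argument gives two corrected versions. The first keeps the hypotheses, ratio and iteration counts, but has costlier iterations. The second keeps the algorithm and all oracle counts, under a joint convexity condition that the original proof uses without assuming it.

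## I. Introduction

A summarization module decides which data reach the rest of a learning system, so its behavior under adversarial perturbation matters. Lian et al. [1] model this with two problems. In a min-max problem, an attacker picks one perturbation against several summarizers. In a max-min problem, a defender picks one summary against a mixture of attacks. Their main result is the ratio $m(1-1/e)$, stated for a greedy subroutine, for the attack and for the defense [1, Theorems 1–3].

The objectives need not be monotone, and the proofs in [1] handle this by carrying clipped gradients through the analysis. The defense proof also needs smoothness of the worst-case value, Lipschitz continuity of the optimal weights, and a comparison of clipped and unclipped gradient errors.

We avoid these steps. If $x$ is the current point and $y$ is optimal, the direction $x\vee y-x$ is feasible. It is also good for every objective at once, whatever the signs of the partial derivatives. It is therefore enough to track one number, the height of a tangent plane in the chosen direction.

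**Contributions.**

- We prove the greedy and attack theorems of [1] at full strength, with explicit constants (Theorems 1 and 2).
- We show that the defense theorem of [1] cannot be proved as printed. On one instance satisfying its hypotheses, the algorithm stays below $3/5$ of the optimum for all iteration counts, although $m=1$ (Proposition 1).
- We prove both corrected defense theorems together (Theorem 3). Completing one square replaces the sensitivity analysis.

The proofs use only elementary calculus and convexity.

## II. Related Work

### A. Greedy Maximization and Attack Generation

The direction $x\vee y-x$ and the greedy recursion come from the analysis of continuous greedy by Calinescu et al. [2] and Bian et al. [3]. Lemmas 1 and 2 are that argument with a factor $m$ inserted. Mualem and Feldman [4] study weak monotonicity and obtain $m(1-1/e)$ for discrete greedy, a result they also credit to Iyer. They get a better ratio for a different Frank–Wolfe algorithm.

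The closest earlier attack analysis is that of Gradient Greedy by Adibi et al. [5], for monotone set functions. Our outer loop uses the usual distance potential for projected gradient descent, as in Zinkevich [6]. Zhang et al. [7] treat convex-submodular problems through an auxiliary non-oblivious function. On the attack side we introduce no new technique, and the simplification consists of removing steps.

### B. Robust Submodular Maximization

Analyses that reach $1-1/e$ for robust continuous problems typically first show that the worst-case value is smooth or Hölder-smooth, or replace it by a smoothed function [8]–[10]. The proof in [1] follows this route, by analogy with [11, Lemma 4.3].

We instead use one direction for several objectives, an idea of Chekuri, Vondrák and Zenklusen [12]. Absorbing a Lipschitz perturbation by quadratic growth is standard in perturbation analysis [13] and is close to the inexact oracles of [14]. Our inner-loop estimate adapts a standard argument for the gradient method [15]. Table I lists what is saved.

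**Table I. Steps in [1] and their replacements.**

| Step in [1] | Here |
|---|---|
| Quoted two-sided DR inequality and clipped-gradient comparisons | Mean value theorem on one segment |
| Descent lemma and a greedy bound for every weight vector | One inequality for the distance to an optimum |
| Differentiability and smoothness of the worst-case value | One completed square |
| Lipschitz continuity of the optimal weights | Not needed |
| Two gradient-error vectors, compared coordinatewise | One scalar error |

## III. Preliminaries

### A. Notation and Two Lemmas

Norms are Euclidean, and $\vee$ is the coordinatewise maximum. Fix $m\in[0,1]$ and put $\alpha=m(1-1/e)$. Every decision set $\mathcal X\subseteq\mathbb R^n_+$ is compact, convex and down-closed, with diameter at most $D$. In particular, $0\in\mathcal X$ and $\|d\|\le D$ for $d\in\mathcal X$. Objectives are defined at least on $\{x\vee y:x,y\in\mathcal X\}$, which is also down-closed.

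**Definition 1.** A non-negative differentiable function $f$ is *admissible* if it is:

- *DR-submodular:* $f(x+ae_i)-f(x)\ge f(y+ae_i)-f(y)$ whenever $x\le y$, $a\ge0$ and all four points are in the domain;
- *$m$-weakly monotone:* $f(x\vee y)\ge mf(y)$ for $x,y\in\mathcal X$;
- *$L$-smooth:* $\nabla f$ is $L$-Lipschitz.

These are the hypotheses of [1]. They are preserved by convex combinations and by adding non-negative constants. Smoothness gives the usual bound

$$|f(x+u)-f(x)-\langle\nabla f(x),u\rangle|\le \tfrac L2\|u\|^2. \tag{1}$$

Write $Q_f(x,d)=f(x)+\langle\nabla f(x),d\rangle$ for the height of the tangent plane.

**Lemma 1** (Proof in Appendix A). *For $x,y\in\mathcal X$, the vector $z=x\vee y-x$ lies in $\mathcal X$, and $Q_f(x,z)\ge mf(y)$ for every admissible $f$.*

**Lemma 2** (Proof in Appendix A). *Let $a_0,A,\delta\ge0$. If $a_{k+1}\ge(1-\frac1K)a_k+\frac{A-\delta}K$ for $0\le k<K$, then $a_K\ge(1-1/e)A-\delta$.*

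### B. Attack and Defense Formulations

Let $\mathcal W$ denote the probability simplex of the relevant dimension. The attacker chooses $v\in\mathcal P$ against models $F_1,\dots,F_I$. Put

$$\phi(v,w,\{x^i\})=\sum_{i=1}^I w_iF_i(v,x^i),\qquad H(v)=\max_{w\in\mathcal W,\;x^i\in\mathcal X_i}\phi(v,w,\{x^i\}),$$

and $\mathrm{OPT}_{\rm minmax}=\min_{\mathcal P}H$.

The defender faces weights $w\in\mathcal W$ and perturbations $v=(v^1,\dots,v^J)$ in $\mathcal P=\prod_j\mathcal P_j$. For $\lambda_v,\gamma>0$, put

$$G(x,w,v)=\sum_{j=1}^Jw_jF(x,v^j)+\frac{\lambda_v}2\|v\|^2+\frac\gamma2\Big\|w-\frac{\mathbf 1}J\Big\|^2 .$$

The worst-case value is $\Phi(x)=\min_{\mathcal W\times\mathcal P}G(x,\cdot)$, and $\mathrm{OPT}_{\rm maxmin}=\max_{\mathcal X}\Phi$.

## IV. Attack Generation against Multiple Models

### A. Greedy Subroutine

**Algorithm 1.** Start at $x_0=0$. For $t=0,\dots,T-1$, choose $d_t\in\arg\max_{d\in\mathcal X}\langle\nabla f(x_t),d\rangle$ and set $x_{t+1}=x_t+d_t/T$. Return $x_T$.

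Each iterate is a convex combination of $0$ and the directions, so it is feasible.

The clipped routine of [1] is an instance of Algorithm 1. With $g=\nabla f(x_t)$, it finds a maximizer $\bar d$ of $\langle g\vee0,\cdot\rangle$ and zeroes the coordinates where $g$ is negative. The result $d_t$ lies in $\mathcal X$, and every $d\in\mathcal X$ satisfies

$$\langle g,d\rangle\le\langle g\vee0,d\rangle\le\langle g\vee0,\bar d\rangle=\langle g,d_t\rangle .$$

Clipping plays no further role.

**Theorem 1** (Proof in Appendix B). *For admissible $f$, Algorithm 1 satisfies*

$$f(x_T)\ge\alpha\max_{\mathcal X}f-\frac{LD^2}{2T}.$$

### B. Attack Algorithm

The algorithm and assumption are those of [1].

**Algorithm 2.** Start at $v_0\in\mathcal P$. For $k=0,\dots,K-1$:

1. For each $i$, obtain $x^i_{k+1}$ by running Algorithm 1 on $F_i(v_k,\cdot)$ over $\mathcal X_i$.
2. Choose $w_{k+1}\in\mathcal W$ to maximize $\phi(v_k,\cdot,\{x^i_{k+1}\})$.
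3. Set $v_{k+1}=\mathrm{proj}_{\mathcal P}\big(v_k-\eta\nabla_v\phi(v_k,w_{k+1},\{x^i_{k+1}\})\big)$.

Return $\bar v=\frac1K\sum_{k=1}^Kv_k$.

**Assumption 1.** The set $\mathcal P$ is compact and convex, with diameter $D_{\mathcal P}$. Each $F_i$ is admissible in $x^i$. In $v$, it is convex, differentiable and $M$-Lipschitz, so $\|\nabla_vF_i\|\le M$.

### C. Approximation Guarantee and Oracle Complexity

**Theorem 2** (Proof in Appendix B). *Under Assumption 1, Algorithm 2 with $\eta=1/\sqrt K$ satisfies*

$$m(1-1/e)\,H(\bar v)\le\mathrm{OPT}_{\rm minmax}+\frac{D_{\mathcal P}^2+M^2}{2\sqrt K}+\frac{LD^2}{2T}.$$

**Corollary 1** (Oracle complexity). *The error is at most $\epsilon$ once $K\ge(D_{\mathcal P}^2+M^2)^2/\epsilon^2$ and $T\ge LD^2/\epsilon$. Hence $O(I\epsilon^{-3})$ gradient evaluations and linear maximizations, and $O(\epsilon^{-2})$ projections, suffice.*

**Remark 1.** The outer count is written $O(D_{\mathcal P}/\epsilon^2)$ in [1]. This must be read with $D_{\mathcal P}$ and $M$ fixed, because the fourth power of $D_{\mathcal P}$ is necessary at this step size. To see this, take $I=m=1$, $\mathcal P=[0,D_{\mathcal P}]$, $v_0=D_{\mathcal P}$ and $F_1=sv$ with $s=4\epsilon/D_{\mathcal P}\le1$. The optimum is $0$ and $\bar v\ge D_{\mathcal P}-s\sqrt K$. Error $\epsilon$ therefore requires $s\sqrt K>D_{\mathcal P}/2$, that is, $K>D_{\mathcal P}^4/(64\epsilon^2)$.

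### D. Proof Sketch

By Lemma 1, the tangent plane in the greedy direction reaches $m$ times the optimum. Lemma 2 turns this into Theorem 1. Each attack step then reduces the squared distance to an optimal perturbation in proportion to $\alpha H(v_k)-\mathrm{OPT}_{\rm minmax}$, up to a small error. Summing gives Theorem 2.

## V. Robust Defense against Mixed Attacks

### A. A Counterexample to the Printed Guarantee

The hypotheses of [1, Theorem 3] are as follows.

**Assumption 2.** Each $\mathcal P_j$ is compact and convex. The function $F$ is jointly $L$-smooth, and $F(\cdot,v^j)$ is admissible for $v^j\in\mathcal P_j$. For all $x\in\mathcal X$ and $w\in\mathcal W$, the function $G(x,w,\cdot)$ is $\mu$-strongly convex on $\mathcal P$.

At the point $x_k$, the defense algorithm of [1] takes $T$ steps

$$v_{t+1}=\mathrm{proj}_{\mathcal P}\big(v_t-\tfrac1L\nabla_vG(x_k,w_t,v_t)\big). \tag{2}$$

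It then minimizes $G(x_k,w,v_T)$ over $w$ and takes a greedy step for $G(\cdot,w,v_T)$ with step size $1/K$. No update rule for $w_t$ is given in [1], and no choice of rule makes the theorem true.

**Proposition 1** (Proof in Appendix C). *There is an instance satisfying Assumption 2, with $m=1$ and $\mathrm{OPT}_{\rm maxmin}\ge1$, on which the defense algorithm of [1] started at $v_0=0$ returns $\Phi(x_K)<3/5$. This holds for all $K$ and $T$ and all choices of $w_t\in\mathcal W$.*

Since $3/5<1-1/e-0.03$, this contradicts [1, Theorem 3]. One gap is in [1, Lemma 5], which asserts that $\Phi$ is smooth and omits the proof. The result it follows [11] needs strong convexity in the whole inner variable $(w,v)$. Assumption 2 gives this only in $w$ and $v$ separately.

### B. Robust Greedy Algorithm

From now on, as in the appendix of [1], $L$ is also a Lipschitz constant of $\nabla G$. We take it larger than the convexity modulus $\sigma$ below. Such an $L$ exists because $F$ is smooth and the sets are compact.

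**Algorithm 3.** Fix $v_0\in\mathcal P$ and a finite family $\mathcal C$ of nonempty closed convex subsets of $\mathcal W$. Start at $x_0=0$. For $k=0,\dots,K-1$:

1. For each $V\in\mathcal C$, run (2) from $v_0$ with $w_t=\arg\min_{w\in V}G(x_k,w,v_t)$. Put $f_V=G(\cdot,w_T,v_T)$.
2. Choose $d_k\in\mathcal X$ to maximize $\min_{V\in\mathcal C}Q_{f_V}(x_k,d)$, and set $x_{k+1}=x_k+d_k/K$.

Return $x_K$.

For $\mathcal C=\{\mathcal W\}$, this is the algorithm of [1] with $w_t$ taken to be the best response to $v_t$.

### C. Approximation Guarantee and Oracle Complexity

**Theorem 3** (Proof in Appendix C). *Under Assumption 2, consider either of the following cases.*

*(a) $\mathcal C$ consists of the singletons $\{w\}\subseteq\mathcal W$ with $Nw\in\mathbb Z^J$, for an integer $N\ge1$. Put $\sigma=\mu$ and $\kappa=\gamma J/(2N^2)$.*

*(b) $\mathcal C=\{\mathcal W\}$, and $G(x,\cdot)$ is $\sigma$-strongly convex on $\mathcal W\times\mathcal P$ for every $x\in\mathcal X$. Put $\kappa=0$.*

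*Let $\rho=1-\sigma/L$, let $R$ be the maximum of $G$ on $\mathcal X\times\mathcal W\times\mathcal P$, and let $\delta_T=R\rho^T+LD\sqrt{2R\rho^T/\sigma}$. Then Algorithm 3 satisfies*

$$\Phi(x_K)\ge m(1-1/e)\,\mathrm{OPT}_{\rm maxmin}-\frac{(L+L^2/\sigma)D^2}{2K}-\delta_T-\kappa .$$

**Corollary 2** (Oracle complexity). *In both cases, $K=O(\epsilon^{-1})$ and $T=O(\log\epsilon^{-1})$ give error $\epsilon$, with $N=\lceil\sqrt{\gamma J/\epsilon}\,\rceil$ in (a). For fixed $L,\sigma,R,D,\gamma$, the costs are:*

| Case | Evaluations of $(F,\nabla F)$ and projections | Direction steps |
|---|---|---|
| (a) | $O(J^{3/2}\epsilon^{-3/2}\log\epsilon^{-1})$ | $O(\epsilon^{-1})$ concave piecewise-linear maximizations |
| (b) | $O(J\epsilon^{-1}\log\epsilon^{-1})$ | $O(\epsilon^{-1})$ linear maximizations |

In (b), each weight update is one projection onto $\mathcal W$, so the counts are those claimed in [1].

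In (a), the $j$-th block of (2) depends on $w$ only through $w_j$. Thus $J(N+1)$ block runs serve the whole grid. Likewise, $Q_{f_V}$ is a sum of $J$ terms, each depending on one weight. Given these terms, dynamic programming over the partial sums of $w$ evaluates the minimum in step 2 in $O(JN^2)$ operations.

**Remark 2.** The condition in (b) is automatic for $J=1$. It also holds if $\gamma\mu>M^2$, where $M$ bounds $\|\nabla_vF\|$. Indeed, expand $G(x,w+a,v+b)$ first in $b$ and then in $a$. It exceeds its linearization at $(w,v)$ by at least

$$\tfrac\mu2\|b\|^2+\sum_ja_j\langle\nabla_vF(x,v^j),b^j\rangle+\tfrac\gamma2\|a\|^2\ \ge\ \tfrac\mu2\|b\|^2-M\|a\|\|b\|+\tfrac\gamma2\|a\|^2,$$

and the last form is positive definite.

### D. Proof Sketch

By Lemma 1, the chosen direction is good for every $f_V$. After the step, the adversary may move a distance $r$ from its previous optimum. This gains it at most $LDr/K$ and costs it at least $\sigma r^2/2$. Its net gain is $O(K^{-2})$, so Lemma 2 still applies.

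## VI. Conclusion

One comparison direction and one scalar recursion account for the ratio $m(1-1/e)$ in all three settings. The greedy and attack guarantees of [1] hold for the original algorithms. The defense guarantee needs an extra hypothesis, such as joint convexity, or a change to the algorithm. We have not settled whether some other algorithm attains the oracle counts of case (b) under Assumption 2 alone.

## Appendix

### A. Proofs for Sec. III

**Proof of Lemma 1.** Since $0\le z\le y$, we have $z\in\mathcal X$. By the mean value theorem, $f(x+z)-f(x)=\langle\nabla f(x+sz),z\rangle$ for some $s\in(0,1)$. Dividing the DR inequality by $a$ and letting $a\downarrow0$ gives $\partial_if(x+sz)\le\partial_if(x)$ whenever $z_i>0$. Hence

$$Q_f(x,z)\ge f(x+z)=f(x\vee y)\ge mf(y).\qquad\blacksquare$$

**Proof of Lemma 2.** Unrolling the recursion gives $a_K\ge c\,(A-\delta)$, where $c=1-(1-1/K)^K$ lies in $[1-1/e,\,1]$. $\blacksquare$

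### B. Proofs for Sec. IV

**Proof of Theorem 1.** The direction $d_t$ maximizes $Q_f(x_t,\cdot)$ on $\mathcal X$, so Lemma 1 gives $Q_f(x_t,d_t)\ge m\max_{\mathcal X}f$. By (1),

$$f(x_{t+1})\ge\Big(1-\frac1T\Big)f(x_t)+\frac1T\Big(Q_f(x_t,d_t)-\frac{LD^2}{2T}\Big).$$

Apply Lemma 2. $\blacksquare$

**Proof of Theorem 2.** For the analysis only, run one more iteration, $k=K$. Put $\delta=LD^2/(2T)$ and $\ell_k=\phi(\cdot,w_{k+1},\{x^i_{k+1}\})$. Then $\ell_k$ is convex, $\ell_k\le H$ and $\|\nabla\ell_k\|\le M$. By Theorem 1,

$$\ell_k(v_k)=\max_iF_i(v_k,x^i_{k+1})\ge\alpha H(v_k)-\delta .$$

Let $v^*$ minimize $H$. Projection onto $\mathcal P$ does not increase the distance to $v^*$, so

$$\begin{aligned}\|v_{k+1}-v^*\|^2-\|v_k-v^*\|^2&\le2\eta\langle\nabla\ell_k(v_k),v^*-v_k\rangle+\eta^2M^2\\&\le2\eta\big(H(v^*)-\alpha H(v_k)+\delta\big)+\eta^2M^2 .\end{aligned}$$

Sum over $k=1,\dots,K$. The left side totals at least $-D_{\mathcal P}^2$. As a maximum of convex functions, $H$ is convex, and therefore

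$$\alpha H(\bar v)\le\frac\alpha K\sum_{k=1}^KH(v_k)\le H(v^*)+\delta+\frac{D_{\mathcal P}^2}{2\eta K}+\frac{\eta M^2}2 .$$

Substitute $\eta=1/\sqrt K$. $\blacksquare$

### C. Proofs for Sec. V

**Proof of Proposition 1.** Take $J=170$ and $\lambda_v=\gamma=\frac12$. Write the coordinates of $x\in\mathbb R^{J+1}$ as $[x]_0,\dots,[x]_J$. Let $\mathcal X$ be the down-closure in $\mathbb R_+^{J+1}$ of

$$\mathrm{conv}\{\mathbf 1,\ 2e_0,\ 17e_1,\dots,17e_J\},$$

and let

$$\mathcal P_j=\{se_j:0\le s\le1\},\qquad F(x,u)=[x]_0+\sum_{j=1}^J[u]_j\big([x]_j-[x]_0\big).$$

Then $F(x,se_j)=(1-s)[x]_0+s[x]_j$ is linear in $x$ with non-negative coefficients, and affine in $s$. So Assumption 2 holds with $m=1$ and $\mu=\frac12$. Any smoothness constant satisfies $L\ge\|e_j-e_0\|>1$, so the step size $\eta=1/L$ is below $1$. Since $F(\mathbf 1,\cdot)=1$, we have $\mathrm{OPT}_{\rm maxmin}\ge1$. All sums below run over $j=1,\dots,J$.

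*The perturbations stay small.* Write $v^j=s_je_j$. On $\mathcal X$ we have $[x]_0\le2$ and $[x]_j\ge0$. A step (2) with any weight $w\in\mathcal W$ therefore replaces $s_j$ by at most $(1-\eta/2)s_j+2\eta w_j$. This preserves the inequality $\sum_js_j\le4$, which holds at the start.

*The direction $\mathbf 1$ is never optimal.* For any $w\in\mathcal W$, the gradient $g=\nabla_xG$ has $g_j=w_js_j$ and $g_0=1-\sum_jg_j$. Thus $g\ge0$ and $\langle g,\mathbf 1\rangle=1$. If $g_j>1/17$ for some $j\ge1$, then $\langle g,17e_j\rangle>1$. Otherwise, by Cauchy–Schwarz,

$$\sum_jg_j\le\frac1{\sqrt{17}}\sum_j\sqrt{w_js_j}\le\frac2{\sqrt{17}}<\frac12,$$

so $\langle g,2e_0\rangle>1$. In both cases, every maximizer of $\langle g,\cdot\rangle$ on $\mathcal X$ lies below a convex combination of $2e_0$ and the vectors $17e_j$ alone.

*The output is poor.* It follows that $\sum_j[x_K]_j\le17$, so $[x_K]_j\le\frac1{10}$ for some $j\ge1$. Put all the weight on this $j$, take $v^j=e_j$, and set the other perturbations to zero. Then

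$$\Phi(x_K)\le\tfrac1{10}+\tfrac14+\tfrac14\big(1-\tfrac1J\big)<\tfrac35.\qquad\blacksquare$$

**Proof of Theorem 3.** Fix $V\in\mathcal C$. Write $\theta=(w,v)$ and $\Psi_V(x)=\min_{\theta\in V\times\mathcal P}G(x,\theta)$. Fix $k$, put $g=G(x_k,\cdot)$, and let $\theta^*=(w^*,v^*)$ minimize $g$ on $V\times\mathcal P$. In both cases $g$ is $\sigma$-strongly convex on this set, so

$$g(\theta)\ge g(\theta^*)+\tfrac\sigma2\|\theta-\theta^*\|^2\qquad(\theta\in V\times\mathcal P). \tag{3}$$

*Inner loop.* Let $\theta_t=(w_t,v_t)$ and $\tau=\sigma/L$. The point $v_{t+1}$ minimizes over $\mathcal P$ the quadratic upper bound that (1) gives for $g(w_t,\cdot)$ at $v_t$. Comparing it with $v_t+\tau(v^*-v_t)$ gives

$$\begin{aligned}g(\theta_{t+1})\le g(w_t,v_{t+1})&\le g(\theta_t)+\tau\Big(\langle\nabla_vg(\theta_t),v^*-v_t\rangle+\tfrac\sigma2\|v^*-v_t\|^2\Big)\\&\le g(\theta_t)+\tau\big(g(\theta^*)-g(\theta_t)\big).\end{aligned}$$

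The last step uses strong convexity and $\langle\nabla_wg(\theta_t),w^*-w_t\rangle\ge0$, which holds because $w_t$ is optimal for $v_t$. Hence $g(\theta_T)-g(\theta^*)\le R\rho^T$. By (3), $\|\theta_T-\theta^*\|\le\sqrt{2R\rho^T/\sigma}$.

*Outer loop.* The function $c(\theta)=\langle\nabla_xG(x_k,\theta),d_k\rangle$ is $LD$-Lipschitz. All the functions built in step 1 are admissible and at least $\Phi$. Lemma 1, with $y$ a maximizer of $\Phi$, therefore shows that the maximum in step 2 is at least $m\,\mathrm{OPT}_{\rm maxmin}$. So

$$g(\theta^*)+c(\theta^*)\ge g(\theta_T)+c(\theta_T)-\delta_T\ge m\,\mathrm{OPT}_{\rm maxmin}-\delta_T. \tag{4}$$

Put $C=(L+L^2/\sigma)D^2/2$. For any $\theta\in V\times\mathcal P$, let $r=\|\theta-\theta^*\|$. Using (1) and (3), and then completing the square in $r$,

$$\begin{aligned}G(x_{k+1},\theta)&\ge g(\theta)+\frac{c(\theta)}K-\frac{LD^2}{2K^2}\\&\ge g(\theta^*)+\frac{c(\theta^*)}K+\frac{\sigma r^2}2-\frac{LDr}K-\frac{LD^2}{2K^2}\\&\ge g(\theta^*)+\frac{c(\theta^*)}K-\frac C{K^2}.\end{aligned}$$

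Minimize over $\theta$, and use (4) together with $g(\theta^*)=\Psi_V(x_k)$:

$$\Psi_V(x_{k+1})\ge\Big(1-\frac1K\Big)\Psi_V(x_k)+\frac1K\Big(m\,\mathrm{OPT}_{\rm maxmin}-\delta_T-\frac CK\Big).$$

Lemma 2 gives $\Psi_V(x_K)\ge\alpha\,\mathrm{OPT}_{\rm maxmin}-\delta_T-C/K$ for every $V\in\mathcal C$. This proves (b), where $\Psi_{\mathcal W}=\Phi$.

*Rounding, for (a).* Let $(w,v)$ attain $\Phi(x_K)$. Round each $Nw_j$ to its floor or ceiling so that the sum stays $N$, and call the resulting grid point $\hat w$. Zero coordinates stay zero, so $w+s(\hat w-w)\in\mathcal W$ for small $s$ of either sign. By optimality of $w$, the derivative of $G(x_K,\cdot,v)$ at $w$ along $\hat w-w$ vanishes. This function is quadratic with Hessian $\gamma$ times the identity, so

$$\Psi_{\{\hat w\}}(x_K)\le G(x_K,\hat w,v)=\Phi(x_K)+\tfrac\gamma2\|\hat w-w\|^2\le\Phi(x_K)+\kappa.\qquad\blacksquare$$
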